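# Which Queries Help? Lower Bounds for Regular Sets and Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Keywords:** Exact learning, queries, finite automata, pattern languages

**Abstract.** We study the number of queries needed to identify a deterministic finite automaton with $n$ states and $k$ letters, $2\le k\le n$. Suppose the sets in the queries are given by deterministic automata of polynomial size. Then every algorithm using equivalence, membership, subset, and exhaustiveness queries needs $\Omega(kn^2\log\log n/\log n)$ of them, even if it is randomized and computationally unbounded. If the queried automata have at most $n^2/20$ states, the bound is $\Omega(kn^2)$, which is optimal for counterexamples of polynomial length. For a fixed alphabet, with queries and counterexamples of polynomial size, we deduce that every combination of Angluin's six query types has deterministic query complexity $\Theta(n\log n)$, $n^{2-o(1)}$, or superpolynomial. We also address her question about disjointness queries and pattern languages. If the queried sets are given by patterns, the five types other than superset together require queries of exponential total length.

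## 1. Introduction

An algorithm that learns an automaton by experiment is judged largely by the number of questions it asks. For $n$ states and $k$ letters, the standard algorithms ask about $kn^2$, although the answer can be written in $O(kn\log n)$ bits. The majority vote strategy described by Angluin (1988) needs only $O(kn\log n)$ questions, but its conjectures may be exponentially large. We show that conjectures of polynomial size recover almost none of this saving, and we determine which other types of queries do recover it.

We use the framework of Angluin (1988). There is an unknown subset $L_*$ of a universe $U$. A *membership* query asks whether a given element belongs to $L_*$. Each of the other five types supplies a set $L$ and asks whether a certain set is empty:

- *Equivalence:* the symmetric difference of $L$ and $L_*$.
- *Subset:* $L-L_*$.
- *Superset:* $L_*-L$.
- *Disjointness:* $L\cap L_*$.
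- *Exhaustiveness:* $U-(L\cup L_*)$.

If that set is empty, the teacher replies *yes*. Otherwise the teacher chooses an element of it, a *counterexample*. The *restricted* version of a query omits the counterexample.

### 1.1 An example: A hidden permutation

Let $\pi$ be an unknown permutation of the integers modulo $p$. An automaton with $3p+1$ states can accept the words $0^u10^d10^e$ for which
$$\pi^{-1}(\pi(u)+d)+e\equiv0.$$
Whatever $\pi$ is, it accepts the words with $d\equiv0$ and $u+e\equiv0$. Call these the *core*. If $\pi$ is random, any other word is accepted with probability at most $1/(p-1)$.

A learner would like to conjecture the core, since every counterexample would then disclose a relation between two values of $\pi$. But an automaton for the core must remember both $u$ and $d$, so it needs $p^2$ states. A smaller conjecture can usually be refuted by a word that tells the learner almost nothing.

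This resembles Lemma 2 of Angluin (1988), where the targets meet pairwise in a set that is not a hypothesis. Here the targets also overlap outside the core, and the learner can find an accepted word outside it in about $p$ queries. We shall show that the learner needs $\Omega(p)$ such discoveries, at an average price of $\Omega(p)$ queries each. Nesting the construction defeats larger conjectures.

### 1.2 Conventions

In Sections 2 and 3, $U$ is the set of words over a $k$-letter alphabet. The target is accepted by a complete deterministic finite automaton (dfa) with at most $n$ states, and $n$ is known. The sets in queries are given by dfa's. We count queries and place no bound on computation.

If a query with $s$ states has a counterexample, the product construction gives one of length less than $ns$. We require the teacher to respect this length bound. This only strengthens the lower bounds, and the upper bounds hold with any polynomial in $n$ and $s$ in its place.

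Complementing a dfa does not change its size. An exhaustiveness query is a subset query with the complement, and we call these two types *inner*. A disjointness query is a superset query with the complement, and we call these two types *outer*. Complementing the target interchanges inner and outer queries.

## 2. Equivalence, membership, and subset queries

Angluin (1987) showed that dfa's can be identified in polynomial time with equivalence and membership queries. Rivest and Schapire (1993) use at most $n$ equivalence queries, each with at most $n$ states, and $O(kn^2+n\log\ell)$ membership queries of length $O(n+\ell)$. Here $\ell$ bounds the length of the counterexamples. Under our conventions this is $O(kn^2)$ queries.

Balcázar, Díaz, Gavaldà, and Watanabe (1994) proved quadratic lower bounds on membership queries for learners that make few equivalence queries. Kruger, Garhewal, and Vaandrager (2023) sharpened this line of work. Some restriction on the equivalence queries is unavoidable, because of majority vote. When the only restriction is polynomial size, the best previous bound we know is $\Omega(kn\log n)$, from the Vapnik–Chervonenkis dimension (Maass & Turán, 1992; Ishigami & Tani, 1997).

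**Theorem 1** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $2\le k\le n$. Suppose a randomized algorithm makes at most $Q$ equivalence, membership, subset, and exhaustiveness queries. Suppose that, for every target with at most $n$ states and every teacher, it identifies the target with probability at least $1/2$.*

*(a) If the queried dfa's have at most $n^2/20$ states, then $Q\ge ckn^2$.*

*(b) If they have at most $n^\rho$ states, where $1\le\rho\le n^{1/5}$, then*
$$Q\ge\frac{c\,kn^2\log\log n}{\rho^4\log n}.$$

*The same bounds hold for equivalence, membership, superset, and disjointness queries.*

Thus even conjectures with $2^{n^{o(1)}}$ states leave $kn^{2-o(1)}$ queries necessary.

The proof occupies the rest of this section. A core that forces an automaton to compare two strings was used by Angluin (1990) against equivalence queries alone. Our alternation of permutations and shifts has the form of an iterated Even–Mansour cipher (Even & Mansour, 1997), except that here the permutations are secret and the learner chooses the shifts.

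By Section 1.2 it suffices to consider equivalence, membership, and subset queries. Let $S$ be the permitted number of states. Put $r=1$ in case (a) and $r=\lceil2\rho\rceil$ in case (b), and let
$$p=\left\lfloor\frac{n-1}{2r+1}\right\rfloor.$$
For large $n$ we have $r\le p$, $p=\Omega(n^{4/5})$, and
$$n\le S<\tfrac34p^{r+1}.\tag{1}$$

### 2.1 The targets

Write the alphabet as $\{0\}\cup B$, where $|B|=k-1$. A *key* $\pi$ consists of a permutation $\pi_{t,a}$ of $\mathbb Z_p$ for each $1\le t\le r$ and $a\in B$. In a random key these permutations are uniform and independent. A *cell* of level $t$ is a triple $(t,a,z)$, and its *value* is $\pi_{t,a}(z)$.

The target automaton has a dead state and states $(i,z)$ for $0\le i\le2r$ and $z\in\mathbb Z_p$. It starts at $(0,0)$ and accepts only at $(2r,0)$. The letter $0$ takes $(i,z)$ to $(i,z+1)$. For $1\le t\le r$, a letter $a\in B$ acts by
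$$(t-1,z)\mapsto(t,\pi_{t,a}(z)),\qquad(2r-t,z)\mapsto(2r-t+1,\pi_{t,a}^{-1}(z)).$$
All other transitions lead to the dead state. There are at most $n$ states. Let $L_\pi$ be the accepted language.

Call a word *well formed* if it contains exactly $2r$ letters from $B$. All other words are rejected. Reading exponents modulo $p$, write a well-formed word as
$$0^{u_0}a_10^{u_1}\cdots a_r0^{u_r}\;b_r0^{-v_{r-1}}\cdots b_10^{-v_0},$$
and put $v_r=0$. Define $x_0=u_0$, $y_0=v_0$, and
$$x_t=\pi_{t,a_t}(x_{t-1})+u_t,\qquad y_t=\pi_{t,b_t}(y_{t-1})+v_t.\tag{2}$$
The part of the word before $b_r$ leads to $(r,x_r)$. The remaining part is accepted from $(r,z)$ exactly when $z=y_r$. Hence the word is accepted if and only if $x_r=y_r$.

The *depth* $j$ of the word is the largest $t\ge1$ with $(a_t,u_t)\ne(b_t,v_t)$, or $0$ if there is no such $t$. After step $j$, the two recurrences apply the same permutations. So
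$$\text{the word is in }L_\pi\iff x_j=y_j.\tag{3}$$
We say that the word *uses* the cells consulted in (2) for $t\le j$. It uses at most two cells of each level.

### 2.2 Keys with few coincidences

The two recurrences may pass through the same unknown cell and then separate. If they came together again for many possible values of that cell, one query could test all those values. We first exclude this.

Call a key *$K$-good* if the following holds for every well-formed word, of depth $j$ say, and every $1\le t<j$. There are at most $K$ elements $z\in\mathbb Z_p$ for which the recurrences (2), restarted from $x_t=z+u_t$ and $y_t=z+v_t$, give $x_j=y_j$.

**Lemma 1** *A random key is $K$-good with probability at least $1-1/p$, where $K=1$ if $r=1$, and otherwise $K$ is a suitable positive integer of size $O(r\log n/\log\log n)$.*

PROOF: For $r=1$ the condition is vacuous. Otherwise let $d$ be the least positive integer with $2^d/d!\le(kp)^{-2r-3}$, and put $K=3d$. Since $kp\le n^2$, we have $d=O(r\log n/\log\log n)$. In particular $d\le p/4$ for large $n$.

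Fix a word, a value of $t$, and all permutations of levels below $j$. Then $x_{j-1}$ and $y_{j-1}$ are bijective functions of $z$. Associate with $z$ the pair of cells
$$(j,a_j,x_{j-1}),\qquad(j,b_j,y_{j-1}).$$
If these cells are equal, then $a_j=b_j$, so $u_j\ne v_j$ and $x_j\ne y_j$. We may disregard such $z$.

A cell is the first member of at most one pair and the second member of at most one pair. Thus each pair meets at most two others. If more than $3d$ values of $z$ give $x_j=y_j$, then $d$ of them have mutually disjoint pairs.

Fix $d$ disjoint pairs and reveal their cells in order. In each pair, the second cell must take one specified value, and it has at least $p-2d\ge p/2$ equally likely values. The probability of a violation for this word and this $t$ is therefore at most
$$\binom pd\left(\frac2p\right)^d\le\frac{2^d}{d!}.$$
With exponents read modulo $p$, there are at most $r(kp)^{2r+1}\le(kp)^{2r+2}$ choices of the word and $t$. Summing over them proves Lemma 1. ■

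From now on *good* means $K$-good for this $K$. Put
$$\varepsilon=2rK/p.$$
Note that $\varepsilon\to0$ as $n\to\infty$, uniformly in $k$ and $\rho$.

### 2.3 The core of a partial key

A *partial key* $F$ is the restriction of a key to some set of cells. Its *core* $C_F$ is the set of well-formed words that use only cells of $F$ and satisfy $x_j=y_j$, where $j$ is the depth. This set is determined by $F$. By (3), $C_F\subseteq L_\pi$ whenever $\pi$ extends $F$.

**Lemma 2** *If $F$ contains at most $p/4$ cells of some permutation $\pi_{1,a}$, then every dfa for $C_F$ has at least $\frac34p^{r+1}$ states.*

PROOF: Consider the vectors $u\in\mathbb Z_p^{r+1}$ for which $(1,a,u_0)$ is not in $F$. There are at least $\frac34p^{r+1}$ of them. Put
$$\alpha_u=0^{u_0}a0^{u_1}\cdots a0^{u_r},\qquad\beta_u=0^{-u_r}a0^{-u_{r-1}}\cdots a0^{-u_0}.$$
The word $\alpha_u\beta_u$ has depth $0$ and $x_0=y_0$, so it is in $C_F$.

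Let $u'\ne u$ be another such vector. Either $\alpha_{u'}\beta_u$ has depth $0$ and $x_0\ne y_0$, or it has positive depth and uses the cell $(1,a,u'_0)$. In both cases it is outside $C_F$. Hence the words $\alpha_u$ lead to distinct states, proving Lemma 2. ■

Call $F$ *tidy* if, for each permutation, it contains either all its cells or at most $p/4$ of them.

**Lemma 3** *Let $F$ be tidy and contained in some good key. Let $\pi$ be uniformly distributed over all keys extending $F$. Then $\Pr(w\in L_\pi)\le\varepsilon$ for every word $w\notin C_F$.*

PROOF: We may assume that $w$ is well formed. Let $j$ be its depth. For $0\le t\le j$, call a pair $(x,y)$ *forced at level $t$* if the recurrences (2), restarted from $(x_t,y_t)=(x,y)$, reach level $j$ using only cells of $F$ and give $x_j=y_j$. Because the steps are injective, either member of a forced pair determines the other.

The pair $(x_0,y_0)$ is not forced, since $w\notin C_F$. If $w\in L_\pi$, then $(x_j,y_j)$ is forced. So it suffices to show that each step takes an unforced pair to a forced pair with probability at most $2K/p$.

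Condition on the permutations of levels below $t$, and suppose $(x_{t-1},y_{t-1})$ is not forced. The permutations of level $t$ are still uniform subject to $F$. Consider the two cells consulted at step $t$.

- *Both are in $F$.* Then $(x_t,y_t)$ is not forced, since otherwise the preceding pair would be.
- *They are distinct, and at least one is outside $F$.* Reveal a cell outside $F$ last. By tidiness it has at least $3p/4-1\ge p/2$ equally likely values. At most one of these gives a forced pair.
- *They are the same cell, and it is outside $F$.* Its value $z$ is uniform over at least $p/2$ possibilities, and the next pair is $(z+u_t,z+v_t)$. If $t=j$, then $u_t\ne v_t$ and this pair is never forced. If $t<j$, every $z$ that gives a forced pair gives $x_j=y_j$ under the good key containing $F$. There are at most $K$ such $z$.

Summing over the $j\le r$ steps proves Lemma 3. ■

### 2.4 The teacher

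The teacher knows the key $\pi$ and maintains a tidy restriction $F$ of it, initially empty. To *probe* a word $w\notin C_F$ is to check whether $w\in L_\pi$. If not, the probe is a *miss* and $F$ is unchanged. Otherwise it is a *hit*. After a hit, the teacher adds to $F$ the cells used by $w$, and then adds all cells of any permutation that has more than $p/4$ cells in $F$.

Order words by length and then lexicographically. The teacher answers as follows.

- *Membership query with $w$.* If $w\in C_F$, reply *yes*. Otherwise probe $w$ and report the result.
- *Subset query with $L$.* While $L-C_F$ is nonempty, probe its first word, and on a miss stop and return that word. If $L-C_F$ is or becomes empty, reply *yes*.
- *Equivalence query with $L$.* Proceed as for a subset query. Where that procedure would reply *yes*, return the first word of $C_F-L$ instead.

Put
$$h=\lfloor(k-1)p/8\rfloor.$$
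At its $h$-th hit the teacher *gives up*. It then answers the current query and all later ones truthfully, with shortest counterexamples.

Until it gives up, the words of the hits have used fewer than $(k-1)p/4$ cells of level $1$. Some permutation of level $1$ therefore has at most $p/4$ cells in $F$. By Lemma 2 and (1), no permitted $L$ equals $C_F$, so the word required in the last rule exists. All replies are correct because $C_F\subseteq L_\pi$. Note that each query causes at most one miss, and that no equivalence query is answered *yes* before the teacher gives up.

We check the length of a counterexample chosen by these rules for a query with $s$ states. Suppose first that it is well formed. In a run of at least $sp$ zeros, two positions agree both modulo $p$ and in the state of the queried dfa. Deleting the zeros between them preserves membership and nonmembership in $L$ and in $C_F$. By minimality every run is shorter than $sp$, so the word is shorter than $(2r+1)sp\le ns$.

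If the counterexample is not well formed, it is a shortest such word of $L$. A product with a counter for the letters of $B$ shows that it is shorter than $(2r+2)s\le ns$.

### 2.5 Counting the hits

Conditioning on a long sequence of misses makes the distribution of the key hard to describe. We avoid this by the standard device of guessing which probes will be hits.

**Lemma 4** *Fix a deterministic learner and an integer $T\ge h$. For a random key, the probability that the key is good and the teacher gives up within its first $T$ probes is at most $\binom Th\varepsilon^h$.*

PROOF: Let $I\subseteq\{1,\dots,T\}$ have $h$ elements. The *$I$-run* is the interaction of Section 2.4 with the following changes.

- A probe whose number is not in $I$ is declared a miss without consulting $\pi$.
- At a probe whose number is in $I$, the run fails if $F$ is contained in no good key. Otherwise the probe is carried out. The run fails on a miss and updates $F$ as usual on a hit.

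The run also fails if the learner makes an illegal query. It *succeeds* if it reaches and passes all $h$ probes in $I$.

Until it fails, the $I$-run has consulted exactly the cells of $F$. Conditioned on its history, $\pi$ is therefore uniform over the extensions of $F$, and the next word to be probed is fixed. By Lemma 3, each probe in $I$ is passed with conditional probability at most $\varepsilon$. So the $I$-run succeeds with probability at most $\varepsilon^h$.

Now suppose $\pi$ is good and the real teacher gives up within $T$ probes. Let $I$ be the set of numbers of its hits. The $I$-run agrees with the real run up to the last hit, and so it succeeds. Summing over $I$ proves Lemma 4. ■

PROOF OF THEOREM 1: If the minimum dfa for the algorithm's output has at most $n$ states, append an equivalence query with that dfa. If the output is correct, the reply is *yes*, so the teacher has given up. It has done so within $T=Q+1+h$ probes.

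Choose the key at random, and apply Lemma 4 to each outcome of the algorithm's coin tosses. Together with Lemma 1 this gives
$$\frac12\le\frac1p+\binom Th\varepsilon^h\le\frac1p+\left(\frac{eT\varepsilon}{h}\right)^h.$$
For large $n$ we have $1/p+2^{-h}<1/2$, so $T>h/(2e\varepsilon)$. Since $\varepsilon\to0$,
$$Q=\Omega(h/\varepsilon)=\Omega\!\left(\frac{kp^2}{rK}\right).$$
In case (a), $r=K=1$ and $p=\Theta(n)$. In case (b), $r=\Theta(\rho)$, $p=\Theta(n/\rho)$, and $K=O(\rho\log n/\log\log n)$. Substitution gives the two bounds. ■

## 3. Subset and superset queries

Theorem 1 permits inner queries or outer queries. Having both changes the answer, and this completes the classification for the regular sets. The upper bound in part (a) below is a familiar separator argument; Kontonis, Ma, and Tzamos (2024) use an ordering of the domain in a similar way for region queries. Part (c) collects known results. The new ingredient is the lower bound in part (b).

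**Theorem 2** *Fix an alphabet with at least two letters and a set $\mathcal Q$ of query types, each restricted or unrestricted. Consider deterministic algorithms that identify dfa's with at most $n$ states, using queries from $\mathcal Q$ with dfa's of polynomial size.*

*(a) If $\mathcal Q$ contains an inner type and an outer type, then $\Theta(n\log n)$ queries are necessary and sufficient.*

*(b) Otherwise, if $\mathcal Q$ contains unrestricted equivalence and at least one membership, inner, or outer type, then $\Omega(n^2\log\log n/\log n)$ queries are necessary and $O(n^2)$ suffice. The constant in the lower bound depends on the polynomial bounding the size.*

*(c) In all remaining cases, no polynomial number of queries suffices.*

PROOF: *The upper bound in (a).* Let $V$ be the set of target languages consistent with the replies so far. Initially $\log|V|=O(n\log n)$. Any two members of $V$ differ on a word of length less than $2n$. List these words by length and then lexicographically, and let $W_i$ consist of the first $i$ of them. The set $W_i$ has a dfa with $O(n)$ states.

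Suppose $|V|\ge2$. Put $V_0=V$, and obtain $V_i$ by splitting $V_{i-1}$ according to the $i$-th word and keeping a larger part. For the first $i$ with $|V_i|\le2|V|/3$, we have $|V_i|>|V|/3$. Choose $L\in V_i$. The target is in $V_i$ if and only if
$$L\cap W_i\subseteq L_*\subseteq L\cup(U-W_i).$$
One restricted inner query and one restricted outer query, each with $O(n^2)$ states, decide this. Either outcome removes at least a third of $V$, so $O(n\log n)$ queries suffice.

*The lower bound in (a).* Every subset of $\{0,1\}^\ell$ has a dfa with $O(2^\ell/\ell)$ states. To see this, choose $g$ with $\ell/4<2^g\le\ell/2$. There are $O(2^\ell/\ell)$ binary words of length at most $\ell-g$. The residual language of any other word is a subset of $\{0,1\}^i$ for some $i<g$, and there are $O(2^{\ell/2})$ such subsets. Thus all subsets of $\{0,1\}^\ell$ are possible targets for some $\ell$ with $2^\ell=\Omega(n\log n)$.

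An adversary keeps a partial labeling of $\{0,1\}^\ell$. It answers a membership query by labeling at most one new word. For any other query, it looks for a consistent target that has a counterexample. If there is one, it returns that target's shortest counterexample and labels this word accordingly. If there is none, it replies *yes*. Every extension of the labeling remains consistent, so $2^\ell$ queries are necessary even with all six types.

*Part (b).* The lower bound is Theorem 1. For the upper bound, use the algorithm of Rivest and Schapire. A membership query with $w$ can be replaced by a restricted subset query with $\{w\}$, or by a restricted superset query with $U-\{w\}$. These sets have dfa's with $|w|+2$ states.

*Part (c).* If $\mathcal Q$ contains unrestricted equivalence, then it contains only equivalence queries. Angluin (1990) proved that polynomially many equivalence queries with dfa's of polynomial size do not suffice. Her counterexamples have length bounded by a fixed polynomial in $n$, so a polynomial increase of $n$ brings them within our convention.

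Otherwise, up to complementation, at most restricted equivalence, membership, and subset queries are available. Lemma 1 of Angluin (1988), applied to the singleton subsets of $\{0,1\}^{n-2}$ with shortest counterexamples, gives a lower bound of $2^{n-2}-1$. This proves Theorem 2. ■

## 4. Disjointness queries

For dfa's, disjointness and superset queries have the same power. We now show that they differ sharply for pattern languages.

Let $A$ be a finite alphabet containing $0$ and $1$, and let $U=A^+$. A *pattern* $q$ is a nonempty string of letters and variables. Its language $L(q)$ consists of the words obtained by replacing each variable, consistently, by a nonempty word. In this section the sets in queries are given by patterns, and the teacher may choose any counterexample.

Angluin (1988) identified patterns in polynomial time with restricted superset queries. She proved an exponential lower bound for equivalence, membership, and subset queries, and asked whether disjointness queries help. Her hard targets are singletons, which one disjointness query discloses.

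Lange and Wiehagen (1991) report a polynomial-time algorithm using only disjointness queries. We have not checked the conventions of that algorithm. The next theorem shows that such a result needs more liberal rules than ours, such as other sets as inputs, a helpful choice of counterexamples, or a time bound that grows with the counterexamples.

**Theorem 3** *Let $m\ge2$. Suppose a deterministic algorithm identifies every three-variable pattern of length $2m+4$ using equivalence, membership, subset, disjointness, and exhaustiveness queries whose inputs are patterns or words. Then in the worst case the total length of its queries is at least $\sqrt{2^m-1}/(6m)$. This holds even if a query of length $\ell$ never receives a counterexample longer than $6m\ell$.*

PROOF: For $a\in\{0,1\}^m$, let
$$P_a=y\,1\,B_1\cdots B_m\,1\,z,$$
where $x,y,z$ are variables, and $B_i$ is $x0$ if $a_i=0$ and $0x$ if $a_i=1$. The $2^m$ languages are distinct, as their shortest words with $x=1$ show. Taking $x\in0^+$ shows that they all contain
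$$C=\{w\,1\,0^{jm}\,1\,w':j\ge2,\ w,w'\in A^+\}.$$

A word of length $\lambda$ outside $C$ belongs to at most $\lambda^2$ of these languages. Indeed, there are at most $\lambda^2/2$ choices for the factor matched by $B_1\cdots B_m$. This factor splits into $m$ blocks of equal length, and the first block and $a_1$ determine the value of $x$. That value is not in $0^+$, since the word is outside $C$. Hence $x0\ne0x$, and the remaining blocks determine the rest of $a$.

The adversary answers a query of length $\ell$ as though the target were $C$. We show that it need only declare at most one word to be outside the target, and that this word, like any counterexample, has length at most $6m\ell$. This is clear for membership queries.

- *Equivalence.* The sets $L(q)$ and $C$ differ on a word of length at most $3m+4$. For suppose they agree on all words of length at most $2m+4$. Then $q$ has length $2m+4$, and its inner symbols are the constants $10^{2m}1$. So $010^{3m}10$ is in $C-L(q)$. Return a shortest word of the symmetric difference.

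- *Subset.* If $L(q)\subseteq C$, reply *yes*. Otherwise take a substitution that sends $q$ outside $C$. In the value of each variable, delete everything strictly between its first and last nonzero letters, if it has two or more. Then shorten each run of at least $3m$ zeros in these values by multiples of $m$, until its length is in $[2m,3m)$. Neither operation can bring the resulting word into $C$. Every value now has length at most $6m$. Return this instance of $q$.

- *Disjointness.* If $q$ has no variables, this amounts to a membership query. Otherwise replace every variable by $010^{2m}10$. The resulting word is in $C$, so it is a counterexample for every target.

- *Exhaustiveness.* If $q$ is a single variable, reply *yes*. Otherwise one of the words $0$ and $1$ is outside $L(q)$. It is also outside every target, so return it.

A query of length $\ell$ thus eliminates at most $(6m\ell)^2$ targets. The algorithm must eliminate $2^m-1$ of them, so the lengths $\ell_i$ of its queries satisfy
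$$\Bigl(6m\sum_i\ell_i\Bigr)^2\ge\sum_i(6m\ell_i)^2\ge2^m-1.$$
This proves Theorem 3. ■

Under these rules, then, a set of query types identifies the pattern languages in deterministic time polynomial in the length of the target if and only if it includes superset queries, restricted or not.

## 5. Summary, remarks, and open questions

Table 1 collects the results for a fixed alphabet, under the conventions of Sections 1.2 and 4. We keep Angluin's numbering: (1) equivalence, (2) membership, (3) subset, (4) superset, (5) disjointness, (6) exhaustiveness. A minus sign marks a restricted query.

*Table 1.* Costs for targets of size $n$.

| domain | queried sets | query types | cost |
|---|---|---|---|
| regular sets | dfa's with at most $n^2/20$ states | 1, 2, optionally with 3, 6 or with 4, 5 | $\Theta(n^2)$ queries |
| regular sets | dfa's of polynomial size | the same | $\Omega(n^2\log\log n/\log n)$ and $O(n^2)$ queries |
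| regular sets | dfa's of polynomial size | $3^-,4^-$, or all six | $\Theta(n\log n)$ queries |
| pattern languages | patterns | 1, 2, 3, 5, 6 | total query length $2^{\Omega(n)}$ |

We have not closed the gap of $\log n/\log\log n$ in the second row. It comes entirely from the coincidences allowed by Lemma 1, which let a single word test several values of an unknown cell. Can conjectures of some polynomial size achieve $o(n^2)$ queries for all dfa's?

The algorithm for the third row examines all the remaining targets. We do not know whether $O(n\log n)$ subset and superset queries suffice in polynomial time. We also leave open whether Theorem 3 extends to patterns with two variables, and whether the number of queries must be exponential when their lengths are unlimited.
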